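# Limits of Edit-Robust Multi-bit Watermarks Extracted from n-gram Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-bit watermarks let a provider trace generated text to a user. The extractor of Qu et al. reads a text only through its bigram counts, and their robustness analysis rests on this property. We ask how many bits any extractor based on n-gram counts can recover after an attacker without the key edits an ε fraction of a T-token text.

For bigrams, we bound the payload in terms of ε and the bigram frequencies alone, independently of T. For independent Zipf tokens with exponent z > 1 and bounded logit bias, the best payload in long texts is ε^{−1/(z−1)+o(1)} as ε → 0.

For windows of length (log T)/α, we determine the exact asymptotic capacity. This holds for a fixed finite-context language model with positive probabilities, and for watermarks that preserve its short-range statistics. When α is below the entropy rate, the capacity first equals the model's rate–distortion function under edit distance, then falls along a tangent line to zero. A distortion-free segment watermark approaches it in polynomial time, provided the extractor knows the model and the attacker sees one text per key.

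## 1 Introduction

A provider of a large language model (LLM) can deter misuse by hiding a user ID in every response. The ID should remain readable after the response is edited.

Qu et al. [1] split the ID into segments, encode them with a Reed–Solomon code, and let each pair of adjacent tokens vote on one segment. For 20 bits in 200 tokens, they report an average robust bound of 17 edits. Their extractor depends only on the multiset of bigrams, and their proof begins by noting that an edit removes at most two bigrams and adds at most two. Counting also makes a watermark nearly insensitive to the order of long passages.

**Limitations of existing analyses.** A guarantee for one scheme does not say what a better code or extractor could do. At the same edit rate, can ten times the text carry ten times the bits? If bigrams do not suffice, how long must the counted windows be, and how much is lost by ignoring their order?

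**Our work.** We answer these questions for all extractors that read only the multiset of length-h substrings. Our contributions are as follows.

- **A ceiling for bigrams.** If N bigrams account for a 1 − ε/48 fraction of watermarked text, the payload is at most 4N log(52/ε) + 2, for every T ≥ 8/ε (Theorem 4.2). This covers every language model and every embedding, including that of [1].
- **Green lists attain the Zipf exponent.** For independent Zipf tokens and long texts, green lists seeded by the message and the previous token match the exponent of this ceiling (Theorem 4.3).
- **Exact capacity for logarithmic windows.** For finite-context models, we prove matching upper and lower bounds on the rate of watermarks that preserve short-range statistics (Theorem 4.4). The construction keeps the segments and the Reed–Solomon code of [1], and replaces green-token counting by a compression score that uses the model.

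These results concern scaling. They give no useful numerical bound at 200 tokens.

## 2 Background and Related Work

### 2.1 Zero-bit and multi-bit watermarking

**Existing schemes.** Kirchenbauer et al. [2] raise the logits of a pseudo-random green list and count green tokens. Multi-bit versions enumerate messages [5, 6] or assign tokens to parts of the message [1, 7]. Kuditipudi et al. [3] sample with keyed randomness and withstand edits by aligning the whole text to the key. Golowich and Moitra [4] tolerate a constant edit rate over a vocabulary that grows with the security parameter.

**Existing bounds.** Recent work studies information-theoretic limits of multi-bit watermarking [8, 9] and certified decoding [10]. The idea that the best attack on a watermark is a form of lossy compression goes back to Moulin and O'Sullivan [11]. Our subject is the further loss caused by counting.

### 2.2 Coding for substring multisets

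Ukkonen [12] related substring counts to edit distance. Logarithmic thresholds for the substring length, and the role of repeats, are familiar from DNA assembly [13]. Codes read from substrings are studied in [14–16].

**Differences with the closest work.** Yehezkeally and Polyanskii [17] consider substitutions or deletions made before the substrings are collected. For codes without a key, they give conditions under which reading substrings costs no rate. We allow a secret key, a linear number of mixed edits, and a language constraint. We determine the whole capacity curve, including the range where rate is lost. To our knowledge, neither this curve nor the point where it vanishes was known.

### 2.3 Background on codes

An (n, k, t) Reed–Solomon code over GF(2^m) exists when n ≤ 2^m and k = n − 2t. It corrects t wrong symbols in polynomial time.

The lengths of a prefix-free code satisfy Kraft's inequality, Σ_x 2^{−len(x)} ≤ 1. For a distribution Q, the Shannon code has lengths ⌈log(1/Q(x))⌉. An integer j ≥ 0 has a self-delimiting encoding of O(log(j+2)) bits. Logarithms are to base 2.

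## 3 Problem Formulation

### 3.1 Problem definition

Let V be the vocabulary and D the edit distance, which counts insertions, deletions and substitutions. Write Gram_h(y) for the multiset of length-h substrings of y.

**Definition 3.1.** An *h-gram watermark* has a random key sk and two functions:

S = Embedding(sk, K) ∈ V^T,  K′ = Extraction(sk, Gram_h(S′)).

The message K is uniform on {0,1}^b and independent of sk. Embedding may be randomized. An *ε-attacker* knows the scheme, sees the single text S but not sk, and outputs S′ with D(S, S′) ≤ εT. Its running time is unrestricted. The *match rate* is Pr[K′ = K].

A *finite-context model* P is a stationary process on a finite V with |V| ≥ 2. Each next-token probability depends on the last w tokens and is at least p₀ > 0. We write ι(x) = log(1/P(x)) for a string x, and H for the entropy rate. The model stays fixed as T → ∞.

### 3.2 Design goals

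**Robustness.** The match rate should be high against every ε-attacker.

**Text quality.** A scheme is *distortion-free* if, for each message, S has law P when averaged over the key. A family of schemes is *faithful* if, for each fixed L, the empirical L-gram distribution of S converges in probability to that of P. Distortion-free families are faithful. Our capacity upper bound needs only faithfulness.

**Efficiency.** Both functions should run in time polynomial in T. A hash call or a sampling step counts as one operation.

### 3.3 Two measures of a language

**Definition 3.2.** For a distribution f on bigrams, N_f(ε) is the least size of a set of bigrams with mass at least 1 − ε.

**Definition 3.3.** A *codebook* for block length L is a set 𝒞 of strings of one common length ν. It realizes a nonnegative triple (r, s, d) if

log|𝒞| ≤ rL,  ν ≥ sL,  E D(X, 𝒞) ≤ dL,

where X is a length-L sample of P and D(X, 𝒞) is the distance to the nearest codeword. Let 𝒜 be the closure of the set of realized triples. For α > 0, define

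- R(d) = min{r : (r, s, d) ∈ 𝒜 for some s};
- ε_α = min{d : (r, s, d) ∈ 𝒜 for some r ≤ αs};
- C_α(ε) = inf{(1−θ)R(d) : θ ∈ [0,1], d ≥ 0, θε_α + (1−θ)d ≤ ε}.

Thus R is the rate–distortion function under edit distance. The number ε_α is the edit rate needed to compress the language to α bits per *output* token. The coordinate s matters because insertions dilute a text. On [0, ε_α], the function C_α is the lower convex envelope of R and the point (ε_α, 0).

Concatenating codebooks shows that 𝒜 is convex. Appending fixed tokens, which we call *padding*, shows that (r, s+a, d+a) ∈ 𝒜 whenever (r, s, d) ∈ 𝒜 and a ≥ 0. All triples satisfy s ≤ 1 + d, so the minima exist. Also ε_α ≤ 1. The function C_α is convex, hence continuous at every ε > 0.

## 4 Methodology

### 4.1 Design insights

**The attacker has two ways to compress.** Let h ≈ (log T)/α. Replacing blocks by nearby codewords at edit rate d leaves R(d) bits per token.

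Compressing below α bits per output token does much more. Only T^{1−c} different windows can then occur, for some c > 0, and their counts hold o(T) bits. The text may still be informative, but its information lies in the order of the windows. Dividing the text between these two attacks gives C_α.

**Cutting the text apart does not help.** An attacker could also plant repeated windows between lightly edited passages, so that the passages cannot be put in order. Each such window costs the extractor about log T bits.

However, repeated windows form a small dictionary. If they resembled the original text too closely, that dictionary would compress a random text, which is impossible. They must therefore be paid for in edits. We show that these edits would be at least as well spent on the two attacks above.

This yields the following score. Cut a text into consecutive *pieces* of J tokens, ignoring any remainder.

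**Lemma 4.1.** Fix a finite-context model, α > 0, 0 < ε < ε_α and γ > 0. Let h = (1+o(1))(log T)/α. There is J = Θ(log T), and for each multiset Γ of at most 2T h-grams there is a prefix-free code on V^J, with the following properties.

1. The function score_Γ(x) = ι(x) − len_Γ(x) is at least −2 and is computable in time polynomial in T.
2. With probability 1 − o(1) over S drawn from P, every S′ with D(S, S′) ≤ εT satisfies

   Σ_{pieces x of S} score_{Gram_h(S′)}(x) ≥ (C_α(ε) − γ)T.

### 4.2 Design details of multi-bit watermarking

Write C = C_α(ε). Take a small γ < C/3 and a large constant g. Set

n = ⌊T/(gJ)⌋,  m = ⌊gJ(C − 3γ)⌋,  t = ⌈γn⌉,  k = n − 2t.

For large g we have 2^m ≥ n. The payload is b = km ≥ (C − O(γ))T.

The key specifies a uniformly random partition of the first gn pieces into n groups of size g. It also specifies an independent sampling seed ω(i, v) for each piece i and each value v ∈ GF(2^m).

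**Design of the Embedding function.**

*Step I.* Encode K as a Reed–Solomon codeword E[1], …, E[n].

*Step II.* Sample from P from left to right. If piece i belongs to group j, use ω(i, E[j]) as the sampler's randomness. Use fresh randomness for the initial context and the leftover tokens.

**Design of the Extraction function.**

*Step I.* For each i and v, run the sampler with seed ω(i, v) from each of the |V|^w contexts. Let σ(i, v) be the largest score_Γ among the resulting pieces, where Γ is the input multiset.

*Step II.* For each group j, choose the value v that maximizes the sum of σ(i, v) over the group.

*Step III.* Apply the Reed–Solomon decoder.

### 4.3 Theoretical robustness analysis

We begin with bigrams. The first two theorems allow a countable vocabulary.

**Theorem 4.2 (bigram ceiling).** Let 0 < ε ≤ 1 and T ≥ 8/ε. For any 2-gram watermark, let f be the law of a uniformly chosen bigram of S, averaged over the key and message. If the match rate is at least 1/2 against every ε-attacker, then

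b ≤ 4 N_f(ε/48) log(52/ε) + 2.

**Theorem 4.3 (logit bias).** Let the model emit independent tokens with law p. Fix δ > 0, and put N = N_{p⊗p} and κ = (e^{δ/2} − 1)e^{−2δ}.

(a) Suppose the embedding only adds amounts in [0, δ] to the logits before sampling. Under the hypotheses of Theorem 4.2, b ≤ 4N(e^{−2δ}ε/48) log(52/ε) + 2.

(b) Suppose ℓ = ⌊(N(128ε/κ) − 2)/4⌋ is positive. For each message and previous token, colour each token green independently with probability 1/2, and add δ to green logits. A bigram extractor that knows p then recovers ⌊ℓ/20⌋ bits. Its match rate against every ε-attacker is at least 1 − e^{−ℓ/25} − o(1) as T → ∞.

Our main theorem concerns longer windows.

**Theorem 4.4 (capacity).** Fix a finite-context model, α > 0, 0 < ε < 1 and γ > 0. Let h = (1+o(1))(log T)/α.

(a) Every faithful family of h-gram watermarks with b ≥ (C_α(ε) + γ)T has match rate o(1) against some ε-attacker. If ε > ε_α, the same holds for b ≥ T^{1−c}, for some c > 0.

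(b) If ε < ε_α, then C_α(ε) > 0. There is a distortion-free, polynomial-time h-gram watermark with b ≥ (C_α(ε) − γ)T and match rate 1 − o(1) against every ε-attacker.

The degree of the polynomial depends on P, α, ε and γ. The proofs are in Appendices A–C.

## 5 Examples

**Zipf tokens.** Let p_i ∝ i^{−z} for i ≥ 1, with z > 1. Covering the first token of a bigram already requires N(ε) = Ω(ε^{−1/(z−1)}). Conversely, the O(M log M) pairs with ij ≤ M miss mass M^{1−z+o(1)}, by the divisor bound. For fixed δ, both parts of Theorem 4.3 therefore give

b = ε^{−1/(z−1)+o(1)} as ε → 0.

**Counting costs no rate at small edit rates.** We claim that R(d) = H − Θ(d log(1/d)) as d → 0.

For the lower bound, a block is determined by its codeword and an edit script. For long blocks, the script costs O(d log(1/d)) bits per token on average.

For the upper bound, one substitution changes P(x) by a factor of at most p₀^{−(w+1)}. The Hamming ball of radius dL around a typical block thus has probability at least 2^{−L(H − d log(1/d) + O(d))}. A random codebook of slightly larger than reciprocal size covers almost all blocks.

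Now let α < H. Since s ≤ 1 + d, we have ε_α > 0. Since R has infinite slope at 0, the tangent from (ε_α, 0) touches R at some ε₁ ∈ (0, ε_α]. The capacity is therefore:

| Edit rate | Bits per token |
|---|---|
| 0 < ε ≤ ε₁ | R(ε) |
| ε₁ < ε < ε_α | R(ε₁)(ε_α − ε)/(ε_α − ε₁) |
| ε ≥ ε_α | 0 |

Appendix B with θ = 0 shows that R(ε) also bounds extractors that read the whole text. In the first range, discarding the order of the windows costs no rate.

**Uniform tokens.** Let P be uniform on q tokens, and let α = a log q with 0 < a < 1. Then

C_α(ε)/log q → max{0, 1 − ε/(1−a)} as q → ∞.

The upper bound uses the triples (log q, 1, 0) and (a log q, 1, 1−a). The second overwrites a 1 − a fraction of the tokens.

For the lower bound, an alignment with e edits matches at least max(L, ν) − e tokens. A block is determined by its codeword, two bit masks and its unmatched tokens. Hence r ≥ (max(1, s) − d) log q − 3 whenever d ≤ 1. This gives R(d) ≥ (1−d) log q − 3 and ε_α ≥ 1 − a − 3/log q. Substituting into Definition 3.3 gives the limit.

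## 6 Conclusion

At a fixed edit rate and fixed bigram frequencies, longer texts cannot raise the payload of a bigram watermark beyond a constant. For finite-context models and faithful watermarks, logarithmic windows restore a linear payload exactly when ε < ε_α, and the best rate is C_α(ε). The segment architecture of Qu et al. suffices to approach it. We leave open whether this rate is attainable when the extractor does not know the model, or when the attacker sees many texts under one key.

## A Proofs of Theorems 4.2 and 4.3

All our upper bounds use one observation. Suppose Gram_h(S′) lies in a fixed family of Q multisets, except with probability ζ. For each key, that family yields at most Q messages. Therefore

match rate ≤ ζ + Q·2^{−b}.  (1)

**Proof of Theorem 4.2.** Let ℰ be a set of N = N_f(ε/48) bigrams with mass at least 1 − ε/48. Let W be the set of tokens appearing in ℰ, so |W| ≤ 2N. Let Z count the bigram occurrences of S outside ℰ. By Markov's inequality, Z ≤ εT/12 with probability at least 3/4.

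On this event, fix a token ⋆ and put Δ = ⌊εT/(12N)⌋ + 1. The attacker proceeds as follows.

1. Add ⋆ at both ends, and replace each token outside W by ⋆.
2. Insert ⋆ into each remaining ⋆-free bigram outside ℰ.
3. For each ⋆-free bigram in ℰ, insert ⋆ into fewer than Δ occurrences, so that Δ divides its count.
4. For each u ∈ W other than ⋆, append "u ⋆" until Δ divides the number of occurrences of u. Then append ⋆ until Δ divides the length.

Steps 1 and 2 use at most 2 + 3Z ≤ εT/2 edits. Steps 3 and 4 use at most 6N(Δ−1) ≤ εT/2 edits.

Record the counts of the ⋆-free bigrams in ℰ, the counts of the tokens in W other than ⋆, and the length. These determine Gram₂(S′). Indeed, every token other than ⋆ has a predecessor and a successor, so the counts involving ⋆ follow by subtraction.

The record consists of at most 4N multiples of Δ, with sum at most 6T ≤ (72N/ε)Δ. There are at most (e(18/ε + 1))^{4N} ≤ (52/ε)^{4N} such records. Apply (1) with ζ = 1/4. ∎

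**Proof of Theorem 4.3.** A bias in [0, δ] changes each next-token probability by a factor of at most e^δ. So f ≤ e^{2δ}(p⊗p), which proves (a).

For (b), a colouring χ defines a Markov chain with transition probabilities proportional to p_v e^{δχ(u,v)}. They are at least e^{−δ}p_v, so the chain is ergodic. Its empirical bigram law converges in ℓ₁ to a law of the form

F_χ(u,v) = a_u p_u p_v e^{δχ(u,v)} ≥ e^{−2δ} p_u p_v.

The extractor returns the message whose law is nearest in ℓ₁ to the observed counts divided by T. One edit changes the count vector by at most 4. So it suffices that the true law is more than 10ε from every other law.

Number the tokens so that p₁ ≥ p₂ ≥ ⋯. A *cell* is a pair of bigrams (u, 2j−1), (u, 2j), with weight p_u p_{2j}.

For independent colourings χ and χ′, the differences χ(u,2j−1) − χ(u,2j) and χ′(u,2j−1) − χ′(u,2j) disagree with probability 5/8, independently across cells. When they disagree, the two ratios F_χ/F_χ′ in the cell differ by a factor of at least e^δ. One ratio then lies outside (e^{−δ/2}, e^{δ/2}). The cell thus contributes at least κ times its weight to ‖F_χ − F_χ′‖₁.

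Sort the cell weights as c₁ ≥ c₂ ≥ ⋯ and put τ = Σ_{i>ℓ} c_i. Charge each bigram (u, v) with v ≥ 2 to the cell containing (u, 2⌊v/2⌋). Charge (u, 1), for u ≠ 1, to the same cell as (1, u). Each cell receives at most four bigrams, none heavier than its weight. Hence all but 4ℓ + 1 bigrams have total mass at most 4τ. Since 4ℓ + 1 < N(128ε/κ), we obtain τ > 32ε/κ.

Truncate all weights at c_ℓ. The truncated weight of the disagreeing cells has mean (5/8)(ℓc_ℓ + τ). By the Chernoff bound, it exceeds half its mean except with probability e^{−5ℓ/64}. In that case the distance exceeds 5κτ/16 > 10ε. A union bound over 2^{⌊ℓ/20⌋} messages leaves failure probability at most e^{−ℓ/25}. ∎

## B Proof of Theorem 4.4

We use two standard properties of finite-context models.

**(P1)** For contexts c and c′, we have P(x | c) ≤ p₀^{−w}P(x | c′), because only the first w factors differ. Hence P(x | c) ≤ p₀^{−w}P(x), and ι(xx′) = ι(x) + ι(x′) + O(1).

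**(P2)** If φ on V^L changes by at most 1 under a substitution, then

Pr[|φ − Eφ| ≥ λ] ≤ 2 exp(−Ω(λ²/L)).

This is a form of the concentration in [19]. Two continuations can be coupled to agree forever once they agree on w consecutive tokens. This happens in each run of w steps with probability at least p₀^w. The Doob martingale of φ therefore has bounded increments, and Azuma's inequality applies.

**Proof of (a).** By continuity, choose ε′ < ε, θ and d such that

θε_α + (1−θ)d ≤ ε′ and (1−θ)R(d) ≤ C_α(ε) + γ/2.

Put ζ = (ε − ε′)/4. Definition 3.3 and padding provide two codebooks.

- 𝒞₁ has codeword length ν, satisfies log|𝒞₁| < αν, and has mean edit rate at most d₁ = ε_α + ζ.
- 𝒞₂ has rate at most R(d) + γ/4 and mean edit rate at most d₂ = d + ζ.

Let L₁ and L₂ be their block lengths. Call max{0, D(x, 𝒞_i) − d_iL_i} the *excess* of a block x. After concatenating each codebook with itself enough times, (P2) makes the mean excess at most ζL_i.

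The attacker replaces the blocks in the first ⌊θT⌋ tokens by their nearest words in 𝒞₁. It treats the rest with 𝒞₂. In each part it uses the best of the L_i offsets and deletes the O(1) uncovered tokens.

By faithfulness, with probability 1 − o(1), the excess summed over all L_i-grams of S is at most (ζ + o(1))L_iT. The best offset then has total excess at most (ζ + o(1))T. So the attack uses at most (ε′ + 3ζ + o(1))T ≤ εT edits. If it would exceed the budget, the attacker leaves S unchanged.

A concatenation of words from 𝒞₁ has its h-grams in a fixed set of size at most

ν|𝒞₁|^{h/ν+2} ≤ T^{1−c′},

for some c′ > 0 and all large T. The first part therefore has at most (2T+1)^{T^{1−c′}} possible multisets.

The full multiset is determined by that multiset, the last h − 1 tokens of the first part, and the second part. The number of possibilities is at most 2^{(C_α(ε) + 3γ/4 + o(1))T}, and (1) applies.

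If ε > ε_α, take θ = 1 and ε′ = ε_α. There are then 2^{O(T^{1−c′} log T)} possibilities, which gives the second claim with c = c′/2. ∎

**Proof of (b), given Lemma 4.1.** Every pair (θ, d) allowed in the definition of C = C_α(ε) has θ ≤ ε/ε_α and d ≤ ε. Also R(ε) > 0, since otherwise ε_α ≤ ε. Hence C ≥ (1 − ε/ε_α)R(ε) > 0.

Use the scheme of Section 4.2 and fix the message. Given the partition, the seeds used are independent. So S has law P, and (S, S′) is independent of the partition. The unused seeds are independent of all three.

*Correct values.* Condition on S and S′ satisfying Lemma 4.1(2). The scores of the true pieces lie in [−2, O(J)] and average at least (C − γ − o(1))J. For the correct value v, σ(i, v) is at least the score of the true piece.

Each group is a uniform sample of g pieces. By Chebyshev's inequality, its total is below gJ(C − 2γ) with probability O(1/(gγ²)). This is at most γ/4 for large g. Any two groups are within total variation distance O(g/n) of independent samples. A second application of Chebyshev's inequality shows that, with probability 1 − o(1), at most γn/2 groups fall below this threshold.

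*Wrong values.* For an unused seed, (P1) and Kraft's inequality give

E 2^{σ(i,v)} ≤ Σ_c Σ_x P(x | c) 2^{−len_Γ(x)}/P(x) ≤ (|V|/p₀)^w.

Some wrong value of a given group therefore reaches the threshold with probability at most

2^m (|V|/p₀)^{wg} 2^{−gJ(C−2γ)} = o(1).

By Markov's inequality, with probability 1 − o(1) this affects at most γn/2 groups.

At most t segments are then wrong, and the decoder returns K. Since m = O(log T), all enumerations take polynomial time. Rescaling γ completes the proof. ∎

## C Proof of Lemma 4.1

**Proof sketch.** We describe the original text twice. The first description uses Γ and pays about log T bits for each of a set of disjoint repeated windows. The second uses no side information, so it cannot be short. This limits what the repeated windows say about the original. A convexity argument turns the two facts into the bound C_α.

Below, ζ > 0 is small. Constants in O(·) depend only on P, α and ε.

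### C.1 Describing one block

The next lemma is a form of the strong converse for lossy compression [18], proved by concentration.

**Lemma C.1.** For all large L there is G ⊆ V^L, with P(G) ≥ 1 − ζ, that has the following property. Let x ∈ G, |y| ≤ L/ζ and e = D(x, y). Define

ρ = P{x′ ∈ G : D(x′, y) ≤ e},  j = ⌈log(1/ρ)⌉.

Then (j, |y|, e + ζL)/L ∈ 𝒜. Given y and e, the block x can be encoded in at most ι(x) − j + 2 bits.

*Proof.* Consider nonnegative integers ν, e ≤ L/ζ and j ≤ ⌈L log(1/p₀)⌉. Call (j, ν, e) *forbidden* if (j, ν, e + ζL)/L ∉ 𝒜.

Start with V^L and process the forbidden triples in turn. While some radius-e ball with a centre of length ν contains remaining mass at least 2^{−j}, remove that ball. One triple uses at most 2^j centres.

If those centres removed mass at least L^{−4}, then (P2) would bound the mean distance to them by e + O(√(L log L)) ≤ e + ζL. They would realize a forbidden triple, which is impossible. There are O(L³/ζ²) triples, so the total mass removed is at most ζ for large L.

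Let G be what remains. In the statement, ρ ≥ 2^{−j} and ρ ≥ p₀^L, so (j, |y|, e) is in range and is not forbidden. Finally, encode x with the Shannon code for P conditioned on the ball within G. ∎

### C.2 An exchange inequality

**Lemma C.2.** Let (r₁, s₁, d₁), (r₂, s₂, d₂) ∈ 𝒜, θ ∈ [0,1] and β ≥ 0. Suppose that

θ(r₁ − αs₁) ≤ β and ε′ := θd₁ + (1−θ)d₂ + β/α < ε_α.

Then θ(r₁ − αs₁) + (1−θ)r₂ ≥ C_α(ε′).

*Proof.* If θ = 0, then r₂ ≥ R(ε′) ≥ C_α(ε′). Otherwise pad the first triple by β/(αθ). Its weighted contribution to r − αs becomes −Δ, where Δ = β − θ(r₁ − αs₁) ≥ 0.

The mixture of the two triples now has edit rate ε′ < ε_α, so it has r − αs > 0. Hence some λ ∈ [0, 1−θ) satisfies λ(r₂ − αs₂) = Δ.

Mix the padded triple, with weight θ, and the second triple, with weight λ. The result has r = αs, so its weighted edit rate is at least (θ+λ)ε_α. Definition 3.3 now gives

C_α(ε′) ≤ (1−θ−λ)r₂ ≤ (1−θ)r₂ − Δ ≤ (1−θ)r₂ + θ(r₁ − αs₁). ∎

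### C.3 The two descriptions

Choose L as in Lemma C.1, with (log L)/L ≤ ζ. Let J be the least multiple of L that is at least h/ζ. Put u = ⌈ζh⌉ and h′ = h − u.

Treat the leftover tokens of S as insertions. We may then assume that J divides T and that D(S, S′) ≤ (ε+ζ)T ≤ T. Let Γ = Gram_h(S′).

**Blocks.** Cut S into blocks x_i of length L. An optimal alignment cuts S′ into parts y_i, with lengths ν_i and distances e_i = D(x_i, y_i), such that Σe_i = D(S, S′).

Call block i *long* if ν_i > L/ζ. Call it *regular* if it is not long and x_i ∈ G. At most a 2ζ fraction of blocks are long. By (P2), with probability 1 − o(1), at most a 2ζ fraction lie outside G. This event depends only on S.

For a regular block, let j_i be the integer in Lemma C.1, and assign it the triple (j_i, ν_i, e_i + ζL)/L. For any other block, let j_i = 0 and assign it (0, ν_i, e_i + L)/L, which the one-word codebook {y_i} realizes. All these triples lie in 𝒜, and their average edit rate is at most ε + O(ζ).

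**Anchors.** Call a string of length h′ *frequent* if at least h² members of Γ begin with it, counting multiplicity. There are at most 2T/h² frequent strings.

Scan S′ from right to left and greedily select disjoint occurrences of frequent strings. Call them *anchors*, and let U be their total length. Every position at which a frequent string ends lies in an anchor.

**First description: using Γ.** One bit says whether a piece is sent with the Shannon code for P or in the format below. The first option ensures that score_Γ ≥ −2.

The format begins with ν_i, e_i and a regularity flag for each block of the piece. It then describes the stretch of S′ aligned with the piece. The first h′ tokens are spelled out. After that, three instructions are available.

- *Spell:* give the next u tokens, in O(ζh) bits.
- *Follow:* choose among the fewer than h² members of Γ that begin with the last h′ tokens. This gives the next u tokens in O(log h) bits.
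- *Jump:* name a frequent string and the current offset in it, and continue to its end. This takes log T + O(log h) bits.

If the last known position lies in an anchor, jump and then spell. Otherwise the last h′ tokens are not frequent, so follow. If fewer than u tokens of S′ remain, spell instead. Stop at the known length of the stretch and discard any surplus tokens.

Finally, encode each regular block by Lemma C.1, and each other block with the Shannon code for P.

This format is self-delimiting. Let len_Γ(x) be the length of the shortest description of x. It is O(J) = O(log T), so trying all descriptions computes it in polynomial time. This proves property 1.

We now sum the costs over all pieces.

- By concavity, the integers and flags cost O((T/L) log L) = O(ζT).
- Starting and ending the stretches costs O(hT/J) = O(ζT).
- The follow instructions cost O((T/u) log h) = o(T).
- Each anchor is used at most once in each stretch it meets. So there are at most U/h′ + T/J jumps, each costing αh′ + O(ζh) together with its spell.

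Using (P1) to pass from blocks to pieces, we obtain

Σ_{pieces} score_Γ ≥ Σ_i j_i − αU − O(ζT).  (2)

**Second description: without Γ.** Let I consist of the long blocks and the blocks whose parts are nonempty and lie inside an anchor. In each anchor, at most 2L/ζ tokens belong to the parts of other blocks. Hence

U ≤ Σ_{i∈I} ν_i + o(T).  (3)

Describe S as follows.

1. List the frequent strings, in O(T/h) bits.
2. Give all ν_i, e_i and regularity flags, in O(ζT) bits.
3. Give the number of anchors and the gaps between them, in O((T/h) log h) bits.
4. Give the index of each anchor in the list, in αU + O(ζT) bits in total.
5. Encode the regular blocks in I by Lemma C.1, since their parts are now known. Encode all other blocks with the Shannon code for P.

By (P1), the total length is at most ι(S) − Σ_{i∈I} j_i + αU + O(ζT).

The format is prefix-free and fixed in advance. By Kraft's inequality, S has a description shorter than ι(S) − ζT with probability at most 2^{−ζT}. Outside this event, simultaneously for all S′,

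Σ_{i∈I} j_i ≤ αU + O(ζT) ≤ α Σ_{i∈I} ν_i + O(ζT).  (4)

**Combining the descriptions.** Let θ be the fraction of blocks in I. Average the block triples over I and over its complement, choosing any triple of 𝒜 for an empty set. By convexity, both averages lie in 𝒜.

By (4), Lemma C.2 applies with β = O(ζ) and ε′ ≤ ε + O(ζ), which is below ε_α for small ζ. Together with (2) and (3), it gives

Σ_{pieces} score_Γ ≥ Σ_i j_i − α Σ_{i∈I} ν_i − O(ζT) ≥ T·C_α(ε + O(ζ)) − O(ζT).

Since C_α is continuous at ε, a small enough ζ proves property 2. ∎
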